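\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sign-definite MS-GFEM Coarse Problems based on Interleaved Partitions of Unity for Heterogeneous Helmholtz Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-level restricted additive Schwarz (RAS) preconditioner of [C.~Ma, C.~Alber, R.~Scheichl, and Y.~Zhang, arXiv:2409.06533] solves a Galerkin coarse problem on a space of local Helmholtz solutions glued by a partition of unity. We ask whether this coarse problem has to be indefinite, and show that the answer depends on the partition of unity.

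Let $k$ be the wavenumber, $\kappa^{-1}$ the inf-sup constant of the fine problem, and $\delta\ge k^{-1}$ the overlap. We add to a standard partition of unity a grid-scale oscillation with gradient of order $\sqrt{\kappa}/\delta$, and prove that the usual Helmholtz form is then coercive on the coarse space. This holds for $L^\infty$ coefficients and subdomains of any size, on quasi-uniform meshes with $kh$ small, provided that the number of mesh layers in the overlap is at least logarithmic in $\kappa$, $(kh)^{-1}$ and the inverse eigenvalue tolerance. Under these conditions, the preconditioned iteration contracts once the tolerance is polynomially small in $\kappa$ and $(kh)^{-1}$, without any restriction $H\lesssim k^{-1}$ on the subdomain size.

The size of the oscillation is optimal. Consider constant coefficients in a star-shaped domain, generous overlap, a tolerance $\lesssim k^{-1/2}$, a sufficiently fine mesh, and $H$ between $k^{-1}$ and a fixed fraction of the domain. Then the least Lipschitz constant of a partition of unity that gives a sign-definite coarse problem is of order $\sqrt{k}/H$.
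\end{abstract}

\noindent{\bf MSC Classes:} {\tt 65N30, 65N55, 65F10}

\section{Introduction}
Finite element discretizations of the Helmholtz equation with large wavenumber $k$ lead to strongly indefinite linear systems. For two-level domain decomposition methods this has an awkward consequence: the Galerkin restriction of an invertible matrix to a coarse space need not be invertible. The usual remedy is to make the coarse space rich enough to approximate solutions of the adjoint problem, and to apply the duality argument of Schatz \cite{Schatz}. The coarse matrix is then a small copy of the Helmholtz operator, and it is indefinite too.

We are concerned with the coarse space of the multiscale spectral generalized finite element method (MS-GFEM) \cite{BL,MAS}. It is spanned by selected local solutions of the homogeneous equation, multiplied by a partition of unity $\{\chi_i\}$. Ma, Alber, Scheichl and Zhang \cite{MASZ} combined it with local impedance solves to form a hybrid RAS preconditioner. They proved fast convergence for $L^\infty$ coefficients if the eigenvalue tolerance is small and the subdomains have size $H\lesssim k^{-1}$. The second condition comes from the duality argument, and their experiments use much larger subdomains. They also point out that very large problems will require an iterative solver for the coarse problem.

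The same restriction on $H$ appears in the analysis of Hu and Li \cite{HL} for small absorption, and in recent work on edge multiscale spaces \cite{FGLL}. Parolin and Nataf \cite{PN} analyze a related spectral space and take the stability of the coarse problem as an assumption. Large subdomains are covered for coarse spaces of other kinds. The theories in \cite{GS,GST} allow them when the coarse space is itself an accurate discretization of the Helmholtz problem. The $H_k$-GenEO method \cite{CDFGL} allows eigenproblems on large subdomains, but it keeps all local negative modes and needs local solves on subdomains of size $\lesssim k^{-1}$.

In \cite{MASZ} the partition of unity is subject only to standard bounds, such as $\|\nabla\chi_i\|_{L^\infty}\le C_\chi/H$, and a small $C_\chi$ looks preferable. However, the building blocks of the coarse space solve the equation exactly, so the entire residual of a coarse function is created by the $\chi_i$. This suggests a question that does not seem to have been asked: \emph{is the MS-GFEM coarse matrix indefinite because of the equation, or because of the partition of unity?}

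In this paper, we show that a suitable partition of unity removes the indefiniteness, and we determine how steep it must be. Let $\{\theta_i\}$ be a standard partition of unity that varies over a width $\delta=\ell h$, where $h$ is the mesh size. Assign each node to one subdomain, in such a way that the assignments are finely interleaved in the overlaps, and let $\iota_i$ be the indicator of the nodes assigned to subdomain $i$. We use
\[
\chi_i=(1-t)\theta_i+t\,\iota_i
\]
and leave the rest of the algorithm as it is. Let $\kappa^{-1}$ be the inf-sup constant of the fine problem and $\rho$ the eigenvalue tolerance. Suppose that the mesh is quasi-uniform with $kh$ small, that $k\delta\ge1$, and that $\ell\gtrsim\log(\kappa/(\rho kh))$. For $t$ a large multiple of $\sqrt\kappa/\ell$, we prove the following for $L^\infty$ coefficients and subdomains of any size and shape.
\begin{itemize}
\item The form is coercive on the coarse space, with constant $\gtrsim\kappa^{-1}$. The natural coarse functions are linearly independent, and the condition number of the coarse matrix has a bound that does not involve $\rho$ (Theorem~\ref{thm:coercive}).
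\item The Richardson iteration and GMRES converge at a rate $\lesssim\kappa^{3/2}(kh)^{-1}\rho$. No stability assumption on the local problems is needed (Theorem~\ref{thm:conv}).
\end{itemize}
For example, if $\kappa\sim k$ and $k^{-1/2}\le\delta\le1$, then $t\lesssim kh$, so $\chi_i$ is uniformly close to $\theta_i$. The coarse matrix then has a positive definite Hermitian part and condition number $O(k)$. For thin overlaps, with $\ell\ll\sqrt\kappa$, we need $t>1$, and $\chi_i$ takes values outside $[0,1]$.

Conversely, take constant coefficients, subdomains no larger than a fixed fraction of the domain, $\rho\ll k^{-1/2}$, and a sufficiently fine mesh. We prove that the coarse matrix is indefinite for \emph{every} real partition of unity with $C_\chi\ll\sqrt k$ (Theorem~\ref{thm:lower}). In star-shaped domains with generous overlap, the threshold for sign-definiteness is therefore $C_\chi\sim\sqrt k$.

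Coercivity for Helmholtz problems has been obtained before by changing the variational formulation, as in least-squares Trefftz methods \cite{MW} and the formulations of Moiola and Spence \cite{MS}. Trefftz discontinuous Galerkin methods gain stability from explicit penalties on jumps \cite{HMP}. Our mechanism is related to these penalties, but the form is the standard one and no term is added. The oscillation of $\chi_i$ converts any disagreement between neighboring local solutions into gradient energy. The proofs use discrete versions of two classical tools, the IMS localization formula \cite{CFKS} and Agmon's exponential weights \cite{Agmon}. The passage from a stable coarse projection to a convergence rate follows \cite{HL,MASZ}.

Section~\ref{sec:setting} recalls the preconditioner. Section~\ref{sec:coercive} constructs the partition of unity and proves coercivity. Convergence is proved in Section~\ref{sec:conv} and the lower bound in Section~\ref{sec:sharp}. Section~\ref{sec:concl} contains concluding remarks.

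\section{The MS-GFEM preconditioner for discretized Helmholtz problems}\label{sec:setting}

\subsection{Problem formulation and discretization}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, connected Lipschitz polytope, and let $k\ge1$.

\begin{assumption}
The matrix field $A\in L^\infty(\Omega,\mathbb R^{d\times d}_{\rm sym})$ is uniformly elliptic, $V\in L^\infty(\Omega)$ is bounded below by a positive constant, and $\beta\in L^\infty(\partial\Omega)$ is nonnegative.
\end{assumption}

For $D\subset\Omega$ we set
\begin{align*}
\B_D(v,z)&=\int_D\big(A\nabla v\cdot\nabla\bar z-k^2V^2v\bar z\big)-\ii k\int_{\partial D\cap\partial\Omega}\beta v\bar z,\\
(v,z)_{k,D}&=\int_D\big(A\nabla v\cdot\nabla\bar z+k^2V^2v\bar z\big).
\end{align*}
We write $\|\cdot\|_{k,D}$ for the norm of the second form and $\|\cdot\|_{0,D}$ for the $L^2(D)$ norm, and omit $D$ when $D=\Omega$.

Let $U_h\subset H^1(\Omega)$ be the Lagrange space of fixed degree $p$ on a shape-regular, quasi-uniform simplicial mesh of size $h\le k^{-1}$. The constants hidden in $\lesssim$, $\gtrsim$ and $\sim$ may depend on $\Omega$, the coefficient bounds, the mesh regularity, $p$, and the numbers $\xi$, $C_\theta$, $r_0$ introduced below, and on nothing else. The trace inequality gives
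\begin{equation}\label{eq:cont}
k\|v\|_{0,\partial\Omega}^2\lesssim\|v\|_k^2,\qquad |\B(v,z)|\lesssim\|v\|_k\|z\|_k .
\end{equation}

\begin{assumption}\label{ass:infsup}
There is a number $\kappa\ge1$ such that
\begin{equation}\label{eq:infsup}
\|v\|_k\le\kappa R(v)\quad\forall v\in U_h,\qquad\text{where}\quad R(v):=\sup_{0\ne z\in U_h}\frac{|\B(v,z)|}{\|z\|_k}.
\end{equation}
\end{assumption}

This only says that the fine matrix is invertible, and $\kappa$ corresponds to $1+kC_{\mathtt{stab}}(k)$ in \cite{MASZ}. If $A=I$, $V=\beta=1$, $\Omega$ is star-shaped with respect to a ball, and $h$ is sufficiently small, one can take $\kappa\sim k$ \cite[Theorem 2.8]{GSZ}.

Let $\N$ be the set of nodes and $\{\phi_x\}_{x\in\N}$ the nodal basis. We identify functions on $\N$ with elements of $U_h$, and write $w\circ v=I_h(wv)$ for the nodewise product, where $I_h$ is the nodal interpolant. Let $\E$ be the set of ordered pairs of distinct nodes in a common element. The graph $(\N,\E)$ is connected and has bounded degree. Distances between nodes always refer to this graph. By scaling,
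\begin{equation}\label{eq:nodal}
\|v\|_0^2\sim h^d\sum_{x\in\N}|v(x)|^2,\qquad \|\nabla v\|_0^2\sim h^{d-2}\sum_{(x,y)\in\E}|v(x)-v(y)|^2,
\end{equation}
and the same holds on each element. Hence $\|v\|_k\lesssim h^{-1}\|v\|_0$ and, with $D=\operatorname{supp}w$,
\begin{equation}\label{eq:product}
\|w\circ v\|_k\lesssim\max_{\N}|w|\,\|v\|_{k,D}+h^{-1}\max_{(x,y)\in\E}|w(x)-w(y)|\,\|v\|_{0,D}.
\end{equation}
With $b_{xy}=\B(\phi_y,\phi_x)$ we have $\B(v,z)=\sum_{x,y}b_{xy}v(y)\bar z(x)$. Off-diagonal entries vanish outside $\E$, and
\begin{equation}\label{eq:entries}
b_{xy}=b_{yx},\qquad |b_{xy}|\lesssim h^{d-2},\qquad |\Im b_{xy}|\lesssim kh^{d-1}.
\end{equation}

\subsection{Coarse space and two-level RAS preconditioner}
Let $\omega_i\subset\omega_i^*$, $i=1,\dots,N$, be the subdomains and oversampling domains. They are unions of elements, and each point of $\overline\Omega$ lies in at most $\xi$ of the sets $\overline{\omega_i^*}$. By a \emph{partition of unity} we mean real functions $\chi_i\in U_h$ with $\operatorname{supp}\chi_i\subset\overline{\omega_i}$ and $\sum_i\chi_i=1$. Let $U_h(\omega_i^*)$ be the space of restrictions to $\omega_i^*$, and let $E_i:U_h(\omega_i^*)\to U_h$ be the extension by zero nodal values. The local Helmholtz-harmonic space is
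\[
\mathcal H_i=\big\{v\in U_h(\omega_i^*):\ \B_{\omega_i^*}(v,z)=0\ \text{ for all }z\in U_h\text{ supported in }\overline{\omega_i^*}\big\}.
\]
Let $\lambda_{i,1}\ge\lambda_{i,2}\ge\cdots$ and $\varphi_{i,j}\in\mathcal H_i$ be the eigenvalues and $(\cdot,\cdot)_{k,\omega_i^*}$-orthonormal eigenfunctions of
\begin{equation}\label{eq:evp}
(\chi_i\circ\varphi,\chi_i\circ v)_k=\lambda\,(\varphi,v)_{k,\omega_i^*}\qquad\forall v\in\mathcal H_i.
\end{equation}
Of the two versions of the eigenproblem given in \cite{MASZ}, this is the one with the $k$-weighted product on the right. Given a tolerance $\rho\in(0,1]$, let $S_i$ be the span of the $\varphi_{i,j}$ with $\lambda_{i,j}>\rho^2$, and let $\Pi_i:\mathcal H_i\to S_i$ be the orthogonal projection. Expansion in eigenfunctions gives
\begin{align}
\|v\|_{k,\omega_i^*}&\le\rho^{-1}\|\chi_i\circ v\|_k&&\forall v\in S_i,\label{eq:kept}\\
\|\chi_i\circ(v-\Pi_iv)\|_k&\le\rho\,\|v\|_{k,\omega_i^*}&&\forall v\in\mathcal H_i.\label{eq:discarded}
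\end{align}

The coarse space is $S=\sum_i\chi_i\circ S_i$. The coarse matrix $\mathbf B_0$ is the matrix of the sesquilinear form $\B$ with respect to the normalized functions $\lambda_{i,j}^{-1/2}\chi_i\circ\varphi_{i,j}$. Thus a coefficient vector $\mathbf c$ corresponds to a family $v_i\in S_i$, and
\begin{equation}\label{eq:B0}
\mathbf c^*\mathbf B_0\mathbf c=\B(s,s),\qquad s=\sum_i\chi_i\circ v_i,\qquad |\mathbf c|^2=\sum_i\|\chi_i\circ v_i\|_k^2 .
\end{equation}

Let $\Gamma_i$ be the union of the faces that separate an element of $\omega_i^*$ from an element outside, and put $\B_i(v,z)=\B_{\omega_i^*}(v,z)-\ii k\int_{\Gamma_i}Vv\bar z$. The local and coarse projections $\pi_i:U_h\to U_h(\omega_i^*)$ and $\pi_S:U_h\to S$ are defined by
\[
\B_i(\pi_iv,z)=\B(v,E_iz)\quad\forall z\in U_h(\omega_i^*),\qquad \B(\pi_Sv,s)=\B(v,s)\quad\forall s\in S.
\]
Their existence is proved below. The preconditioned operator of \cite{MASZ} is
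\[
Gv=\sum_i\chi_i\circ\pi_iv+\pi_S\Big(v-\sum_i\chi_i\circ\pi_iv\Big),
\]
so that
\begin{equation}\label{eq:error}
(I-G)v=(I-\pi_S)\sum_i\chi_i\circ\big(v|_{\omega_i^*}-\pi_iv\big).
\end{equation}

\begin{remark}\label{rem:singular}
For large subdomains, a small tolerance alone does not make $\mathbf B_0$ invertible. This is the familiar interior resonance of static condensation. Consider the one-dimensional analogue with $A=V=1$ and linear elements on a uniform mesh. Let the $\chi_i$ be indicators of disjoint blocks of consecutive nodes, and let $x_0,\dots,x_n$ be the block of an interior subdomain $i$. The two-dimensional space $\mathcal H_i$ contains $\varphi(x_j)=\sin(j\vartheta)$, where $\vartheta/h$ is the discrete wavenumber, and $S_i=\mathcal H_i$ for all small $\rho$. If $n\vartheta$ is a multiple of $\pi$, then $\chi_i\circ\varphi\in S$ vanishes at all nodes except $x_1,\dots,x_{n-1}$. Every $s\in S$ agrees with an element of $\mathcal H_i$ on the block. Hence $\B(s,\chi_i\circ\varphi)=0$, and $\mathbf B_0$ is singular.
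\end{remark}

\section{Sign-definite coarse problems}\label{sec:coercive}

\subsection{Interleaved partitions of unity}
We start from a standard partition of unity that varies over $\ell\in\mathbb N$ layers of elements, and we set $\delta=\ell h$.

\begin{assumption}\label{ass:theta}
The functions $\theta_i:\N\to[0,1]$ satisfy $\sum_i\theta_i=1$ and $|\theta_i(x)-\theta_i(y)|\le C_\theta/\ell$ for $(x,y)\in\E$. Let $\N_i^r$ be the set of nodes at distance at most $r$ from $\N_i^0=\{x\in\N:\theta_i(x)>0\}$. Every element with a node in $\N_i^{4\ell}$ belongs to $\omega_i$.
\end{assumption}

In particular, each node lies in at most $\xi$ of the sets $\N_i^{4\ell}$.

\begin{definition}\label{def:inter}
A map $\sigma:\N\to\{1,\dots,N\}$ is an \emph{interleaving} of range $r_0\le\ell$ if, for every $i$,
\begin{itemize}
\item[(i)] $\sigma^{-1}(i)\subset\N_i^{4\ell}$;
\item[(ii)] each $x\in\N_i^{3\ell}$ is at distance at most $r_0$ from a node $y_i(x)\in\sigma^{-1}(i)$.
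\end{itemize}
Let $\iota_i$ be the indicator of $\sigma^{-1}(i)$. The \emph{interleaved partition of unity} with amplitude $t>0$ is
\begin{equation}\label{eq:chi}
\chi_i=(1-t)\theta_i+t\,\iota_i .
\end{equation}
\end{definition}

For $t\le1$ the nodal values of $\chi_i$ lie in $[0,1]$. For $t=1$ they are Boolean, as in the original RAS method \cite{CS}, but the index sets are no longer contiguous.

\begin{lemma}
If $\ell\ge3\xi$ and there are at least $\xi$ nodes, then an interleaving of range $r_0=3\xi$ exists.
\end{lemma}

\begin{proof}
Take a maximal set $P$ of nodes with pairwise distances greater than $2\xi$. The balls of radius $\xi$ about these nodes are disjoint, and each has at least $\xi$ nodes because the graph is connected. For $z\in P$ there are at most $\xi$ indices $i$ with $z\in\N_i^{3\ell+2\xi}$. Assign to each of them its own node in the ball about $z$. This node lies in $\N_i^{3\ell+3\xi}\subset\N_i^{4\ell}$. Assign every remaining node $x$ to some $i$ with $\theta_i(x)>0$. Then (i) holds. Each $x\in\N_i^{3\ell}$ is within distance $2\xi$ of some $z\in P$, which gives (ii).
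\end{proof}

In the rest of this section and in Section~\ref{sec:conv}, Assumption~\ref{ass:theta} holds and $\chi_i$ is given by \eqref{eq:chi}. We use the two parameters
\begin{equation}\label{eq:params}
\eps=\frac1{t\ell}\Big(1+\frac1{k\delta}\Big),\qquad \mu=1+\frac1{k\delta}+\frac t{kh}.
\end{equation}
By \eqref{eq:product},
\begin{equation}\label{eq:mu}
\|\chi_i\circ v\|_k\lesssim\mu\,\|v\|_{k,\omega_i}.
\end{equation}

\subsection{Control of the mismatch between local solutions}
Fix $v_i\in S_i$, $i=1,\dots,N$, and identify $v_i$ with $E_iv_i$. Define
\[
u=\sum_i\theta_i\circ v_i,\qquad m_i=v_i-u,\qquad e=\sum_i\iota_i\circ m_i .
\]
Here $u$ is the smoothly glued function, $m_i$ is the mismatch of the $i$-th local solution, and $e$ samples the mismatches in turn. We have
\begin{gather}
\sum_i\chi_i\circ v_i=u+te,\qquad \sum_i\theta_i\circ m_i=0,\label{eq:split}\\
\chi_i\circ v_i=\chi_i\circ u+(1-t)\,\theta_i\circ m_i+t\,\iota_i\circ e,\label{eq:pieces}\\
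\sum_yb_{xy}v_i(y)=0\qquad\forall x\in\N_i^{4\ell}.\label{eq:harm}
\end{gather}
Our aim is to bound the residual $R(u)$ by the energy of $e$.

We call weights $w_i:\N\to[0,1]$ \emph{admissible} if $w_i=1$ on $\N_i^\ell$ and $w_i=0$ outside $\N_i^{3\ell}$. For such weights, let
\begin{gather*}
X^2=\sum_i\|w_i\circ m_i\|_k^2,\qquad Z^2=\sum_i\|w_i\circ m_i\|_0^2,\\
Y^2=h^{d-2}\sum_i\sum_{(x,y)\in\E}|w_i(x)-w_i(y)|^2|m_i(x)|^2 .
\end{gather*}
The first lemma uses only the equation \eqref{eq:harm}.

\begin{lemma}\label{lem:cacc}
For admissible weights,
\begin{align}
|\B(u,z)|&\lesssim\delta^{-1}\big(X\|z\|_0+Z\|\nabla z\|_0\big)\qquad\forall z\in U_h,\label{eq:res}\\
X&\lesssim(k+\delta^{-1})Z+Y.\label{eq:cacc}
\end{align}
\end{lemma}

\begin{proof}
Multiplying \eqref{eq:harm} by $\theta_i(x)\bar z(x)$, summing, and subtracting from $\B(u,z)$, we get
\[
\B(u,z)=\sum_i\sum_{(x,y)\in\E}b_{xy}\big(\theta_i(y)-\theta_i(x)\big)v_i(y)\bar z(x).
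\]
Since $\sum_i\theta_i=1$, we may replace $v_i$ by $m_i$. Using $b_{xy}=b_{yx}$ to symmetrize, we obtain
\[
\B(u,z)=\frac12\sum_i\sum_{(x,y)\in\E}b_{xy}\big(\theta_i(y)-\theta_i(x)\big)\Big[\big(m_i(y)-m_i(x)\big)\bar z(x)+m_i(x)\big(\bar z(x)-\bar z(y)\big)\Big].
\]
In each nonzero term, $x$ and $y$ lie in $\N_i^1$, where $w_i=1$. Each pair $(x,y)$ occurs for at most $\xi$ indices, and the factor before the bracket is $O(h^{d-2}/\ell)$. The Cauchy--Schwarz inequality and \eqref{eq:nodal} give \eqref{eq:res}.

To prove \eqref{eq:cacc}, we start from the identity
\[
\B(w_i\circ m_i,w_i\circ m_i)-\B(m_i,w_i^2\circ m_i)=\sum_{(x,y)\in\E}b_{xy}\,w_i(x)\big(w_i(y)-w_i(x)\big)m_i(y)\bar m_i(x).
\]
We sum over $i$ and take real parts. By symmetry, the contribution of $\Re b_{xy}$ is
\[
-\frac12\sum_i\sum_{(x,y)\in\E}\Re b_{xy}\,\big(w_i(y)-w_i(x)\big)^2\,\Re\big(m_i(y)\bar m_i(x)\big)=O(Y^2).
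\]
By \eqref{eq:entries}, the contribution of $\Im b_{xy}$ is $O(kZY)$. Moreover, \eqref{eq:harm} gives
\[
\sum_i\B(m_i,w_i^2\circ m_i)=-\B(u,z),\qquad z=\sum_iw_i^2\circ m_i .
\]
From \eqref{eq:nodal} and the bounded overlap, $\|z\|_0\lesssim Z$ and $\|\nabla z\|_0\lesssim X+Y$. Since $\|f\|_k^2=\Re\B(f,f)+2k^2\|Vf\|_0^2$ for every $f$, estimate \eqref{eq:res} yields
\[
X^2\lesssim k^2Z^2+Y^2+\delta^{-1}Z(X+Y).
\]
Young's inequality now gives \eqref{eq:cacc}.
\end{proof}

The second lemma uses the interleaving. It is a Poincar\'e inequality at the scale $h$.

\begin{lemma}\label{lem:sample}
For admissible weights,
\begin{equation}\label{eq:sample}
\|e\|_0+Z\lesssim h\big(\|\nabla e\|_0+X\big).
\end{equation}
\end{lemma}

\begin{proof}
Join each $x\in\N_i^{3\ell}$ to $y_i(x)$ by a path of length at most $r_0$. These paths stay in $\N_i^{4\ell}$, and for fixed $i$ each element meets a bounded number of them. Therefore
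\begin{equation}\label{eq:path}
h^d\sum_{x\in\N_i^{3\ell}}|f(x)-f(y_i(x))|^2\lesssim h^2\|\nabla f\|_{0,\omega_i}^2\qquad\forall f\in U_h.
\end{equation}
Let $f_i=e-w_i\circ m_i$. If $x\in\N_i^0$, then $y_i(x)\in\N_i^\ell\cap\sigma^{-1}(i)$, so $f_i(y_i(x))=0$. By \eqref{eq:split}, $e(x)=\sum_i\theta_i(x)f_i(x)$ at every node. Convexity and \eqref{eq:path} give
\[
\|e\|_0^2\lesssim h^d\sum_i\sum_{x\in\N_i^0}|f_i(x)|^2\lesssim h^2\big(\|\nabla e\|_0^2+X^2\big).
\]
Next, $|w_im_i|\le|e|$ at $y_i(x)$, and each node equals $y_i(x)$ for a bounded number of pairs $(i,x)$. Applying \eqref{eq:path} to $w_i\circ m_i$ gives $Z\lesssim\|e\|_0+hX$.
\end{proof}

The two lemmas almost close, because $h(k+\delta^{-1})$ is small. The obstacle is the term $Y$, which involves $m_i$ at the edge of the support of $w_i$. We suppress this edge contribution by an exponential weight, and bound what is left using \eqref{eq:kept}.

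\begin{proposition}\label{prop:key}
There is a constant $C_*\sim1$ such that, if
\begin{equation}\label{eq:H1}
kh\le C_*^{-1}\qquad\text{and}\qquad \ell\ge C_*\log\frac{(1+t)\kappa}{\rho\,kh},
\end{equation}
then
\begin{equation}\label{eq:key}
\|e\|_0\lesssim h\|e\|_k,\qquad R(u)\lesssim t\eps\|e\|_k,\qquad \Big(\sum_i\|\theta_i\circ m_i\|_k^2\Big)^{\frac12}\lesssim(kh+\ell^{-1})\|e\|_k .
\end{equation}
\end{proposition}

\begin{proof}
Let $r=r_i(x)$ be the distance from $x$ to $\N_i^0$, and put
\[
M^2=h^d\sum_i\sum_{x\in\N_i^{4\ell}}|m_i(x)|^2 .
\]

\emph{Step 1: an exponential weight.} For $\nu\in(0,1]$, let $w_i(x)=\exp(-\nu(r-2\ell)_+)$ if $r\le3\ell$, and $w_i(x)=0$ otherwise. The symbols $X,Y,Z$ refer to these weights throughout the proof. For $(x,y)\in\E$, the difference $|w_i(x)-w_i(y)|$ is at most $2\nu w_i(x)$ if $r<3\ell$. It is at most $3\exp(-\nu\ell)$ if $r\in\{3\ell,3\ell+1\}$, and it vanishes for larger $r$. Hence $hY\lesssim\nu Z+\exp(-\nu\ell)M$. Inserting \eqref{eq:cacc} into \eqref{eq:sample} gives
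\[
Z\le C_1\Big(h\|\nabla e\|_0+(kh+\ell^{-1}+\nu)Z+\exp(-\nu\ell)M\Big),
\]
with $C_1\ge1$ independent of $\nu$. Fix $\nu=1/(6C_1)$. For large $C_*$, \eqref{eq:H1} implies $kh\le\nu$ and $\ell^{-1}\le\nu$. Thus
\begin{equation}\label{eq:step1}
Z\lesssim h\|\nabla e\|_0+\exp(-\nu\ell)M .
\end{equation}

\emph{Step 2: a linear weight.} The weights $\hat w_i=\min\{1,(2-r/\ell)_+\}$ are also admissible. Since $w_i=1$ on $\N_i^{2\ell}$, the associated quantities satisfy $\hat Z\lesssim Z$ and $\hat Y\lesssim\delta^{-1}Z$. Applying \eqref{eq:cacc}, \eqref{eq:res} and \eqref{eq:sample} with these weights, we obtain in turn
\begin{equation}\label{eq:step2}
\hat X\lesssim(k+\delta^{-1})Z,\qquad R(u)\lesssim\frac1\delta\Big(1+\frac1{k\delta}\Big)Z=\frac{t\eps}{h}Z,\qquad \|e\|_0\lesssim h\|\nabla e\|_0+Z .
\end{equation}

\emph{Step 3: the edge term.} By \eqref{eq:kept}, \eqref{eq:pieces} and the inverse inequality,
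\[
M\lesssim\|u\|_0+\frac1{k\rho}\Big(\sum_i\|\chi_i\circ v_i\|_k^2\Big)^{\frac12}\lesssim\frac{1+t}{\rho\,kh}\big(\|u\|_0+Z+\|e\|_0\big).
\]
By \eqref{eq:infsup}, \eqref{eq:step2} and $\delta\ge h$, we have $\|u\|_0\lesssim k^{-1}\kappa R(u)\lesssim\kappa(kh)^{-2}Z$. Let $Q=(1+t)\kappa/(\rho kh)$, so that $Q\ge C_*$. Then \eqref{eq:H1} gives
\[
\exp(-\nu\ell)M\lesssim Q^{3-\nu C_*}\big(Z+h\|\nabla e\|_0\big).
\]
For large $C_*$, the term in $Z$ can be absorbed in \eqref{eq:step1}, and we conclude that $Z\lesssim h\|\nabla e\|_0$.

The first two claims now follow from \eqref{eq:step2}. Since $\theta_i\circ m_i=\theta_i\circ(\hat w_i\circ m_i)$, the left side of the third is $\lesssim\hat X+\delta^{-1}\hat Z\lesssim(k+\delta^{-1})Z$ by \eqref{eq:product}.
\end{proof}

\subsection{Coercivity of the coarse problem}
We can now prove the main result.

\begin{theorem}\label{thm:coercive}
Let $\{\chi_i\}$ be an interleaved partition of unity. There is a constant $C_*\sim1$ such that, if \eqref{eq:H1} holds and
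\begin{equation}\label{eq:H2}
t\ell\ge C_*\sqrt\kappa\,\Big(1+\frac1{k\delta}\Big),\qquad\text{that is,}\qquad \eps\le\frac1{C_*\sqrt\kappa},
\end{equation}
then the following statements hold.
\begin{itemize}
\item[(i)] For all $s\in S$,
\[
\Re\B(s,s)\gtrsim(1+\kappa\eps)^{-2}\|s\|_k^2\gtrsim\kappa^{-1}\|s\|_k^2 .
\]
\item[(ii)] The projection $\pi_S$ is well defined, and $\|\pi_Sv\|_k\lesssim(1+\kappa\eps)\|v\|_k$ for all $v\in U_h$.
\item[(iii)] With $\Theta=1+(\mu\kappa+k\delta)\eps$, the coarse matrix satisfies
\[
\Re(\mathbf c^*\mathbf B_0\mathbf c)\gtrsim\Theta^{-2}|\mathbf c|^2\quad\text{for all }\mathbf c,\qquad\|\mathbf B_0\|_2\lesssim1 .
\]
In particular, the retained functions $\chi_i\circ\varphi_{i,j}$ form a basis of $S$, and $\operatorname{cond}_2(\mathbf B_0)\lesssim\Theta^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $s=\sum_i\chi_i\circ v_i=u+te$ as in \eqref{eq:split}, and let $\tau=t\|e\|_k$. Proposition~\ref{prop:key} and \eqref{eq:infsup} give
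\begin{equation}\label{eq:ubounds}
R(u)\lesssim\eps\tau,\qquad\|u\|_k\lesssim\kappa\eps\tau,\qquad|\B(u,u)|\lesssim\kappa\eps^2\tau^2,\qquad\|s\|_k\lesssim(1+\kappa\eps)\tau .
\end{equation}
We also need a bound with $u$ in the second argument. We have
\[
\B(v,u)=\overline{\B(u,v)}-2\ii k\int_{\partial\Omega}\beta v\bar u,\qquad k\int_{\partial\Omega}\beta|u|^2=-\Im\B(u,u).
\]
Together with \eqref{eq:cont} and \eqref{eq:ubounds}, this yields
\begin{equation}\label{eq:cross}
|\B(u,v)|+|\B(v,u)|\lesssim\sqrt\kappa\,\eps\,\tau\|v\|_k\qquad\forall v\in U_h .
\end{equation}
By \eqref{eq:key}, $k\|e\|_0\lesssim kh\|e\|_k$, so $\Re\B(e,e)\ge\frac12\|e\|_k^2$ for large $C_*$. Expanding $\B(u+te,u+te)$ and using \eqref{eq:H2}, we find
\begin{equation}\label{eq:main}
\Re\B(s,s)\ge\Big(\frac12-C\sqrt\kappa\,\eps-C\kappa\eps^2\Big)\tau^2\ge\frac14\tau^2,
\end{equation}
after enlarging $C_*$ if necessary. Statement (i) follows from \eqref{eq:ubounds} and $\kappa\eps\lesssim\sqrt\kappa$.

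By (i), $\pi_S$ is well defined. For $s=\pi_Sv$, estimates \eqref{eq:main}, \eqref{eq:cross} and \eqref{eq:cont} give
\[
\tfrac14\tau^2\le|\B(v,s)|\le|\B(v,u)|+t|\B(v,e)|\lesssim\tau\|v\|_k .
\]
Hence $\tau\lesssim\|v\|_k$, and (ii) follows from \eqref{eq:ubounds}.

For (iii), we bound $|\mathbf c|$ in \eqref{eq:B0} by means of the three terms of \eqref{eq:pieces}. Using \eqref{eq:mu}, \eqref{eq:key} and the identity $kh+\ell^{-1}=k\delta\,t\eps$, we obtain
\[
|\mathbf c|\lesssim\mu\|u\|_k+(1+t)(kh+\ell^{-1})\|e\|_k+th^{-1}\|e\|_0\lesssim(\mu\kappa\eps+k\delta\eps+1)\tau .
\]
The lower bound follows from \eqref{eq:main}. The upper bound follows from \eqref{eq:cont} and $\|s\|_k^2\le\xi|\mathbf c|^2$.
\end{proof}

\begin{remark}
The theorem uses no approximation property of $S$. Condition \eqref{eq:H1} bounds the tolerance from \emph{below}, by a quantity exponentially small in $\ell$. Coercivity passes to subspaces, so the coarse problem remains solvable when any of the eigenfunctions are dropped. All principal submatrices of $\mathbf B_0$ are invertible, and $\mathbf B_0$ has an LU factorization without pivoting.
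\end{remark}

\section{Convergence of the two-level RAS method}\label{sec:conv}

\subsection{Local problems}
Stability of the local impedance problems is a separate assumption in \cite{MASZ}. At the cost of a larger constant, it follows from Assumption~\ref{ass:infsup}.

\begin{lemma}\label{lem:local}
The operators $\pi_i$ are well defined, and $v|_{\omega_i^*}-\pi_iv\in\mathcal H_i$ for all $v\in U_h$. The smallest constant $C_{\rm loc}$ such that
\[
\sum_i\|v-\pi_iv\|_{k,\omega_i^*}^2\le C_{\rm loc}^2\|v\|_k^2\qquad\forall v\in U_h
\]
satisfies $C_{\rm loc}\lesssim\kappa(kh)^{-1}$.
\end{lemma}

\begin{proof}
Let $L_i$ be the union of the elements outside $\omega_i^*$ that touch it. For $v,z\in U_h$, put
\[
\mathcal D(v,z)=\B(v,z)-\B_i(v,z)=\B_{\Omega\setminus\overline{\omega_i^*}}(v,z)+\ii k\int_{\Gamma_i}Vv\bar z .
\]
As $\Omega$ is Lipschitz, the elements around a node are connected through faces. Thus every node shared by $\overline{\omega_i^*}$ and $L_i$ lies on $\Gamma_i$, and $\|E_if\|_{0,L_i}\lesssim h^{1/2}\|f\|_{0,\Gamma_i}$ for $f\in U_h(\omega_i^*)$. The inverse inequalities on elements and faces give
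\begin{equation}\label{eq:D}
|\mathcal D(v,E_if)|+|\mathcal D(E_if,v)|\lesssim h^{-\frac12}\|f\|_{0,\Gamma_i}\|v\|_{k,L_i}.
\end{equation}
In terms of $f=v|_{\omega_i^*}-\pi_iv$, the local problem reads
\begin{equation}\label{eq:f}
\B_i(f,z)=-\mathcal D(v,E_iz)\qquad\forall z\in U_h(\omega_i^*).
\end{equation}
Let $f$ be any solution. Testing with functions that vanish on $\Gamma_i$ shows that $f\in\mathcal H_i$. Testing with $f$ and taking imaginary parts gives $k\|f\|_{0,\Gamma_i}\lesssim h^{-1/2}\|v\|_{k,L_i}$. For $z\in U_h$ we also have $k\|z\|_{0,\Gamma_i}\lesssim h^{-1/2}\|z\|_k$. Therefore, by \eqref{eq:D},
\[
|\B(E_if,z)|=\big|\mathcal D(E_if,z)-\mathcal D\big(v,E_i(z|_{\omega_i^*})\big)\big|\lesssim(kh)^{-1}\|v\|_{k,L_i}\|z\|_k .
\]
Now \eqref{eq:infsup} yields $\|f\|_{k,\omega_i^*}\lesssim\kappa(kh)^{-1}\|v\|_{k,L_i}$. The case $v=0$ shows that \eqref{eq:f} is uniquely solvable. Each element lies in a bounded number of the sets $L_i$, so summing over $i$ completes the proof.
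\end{proof}

\subsection{Convergence of the Richardson iteration and GMRES}

\begin{theorem}\label{thm:conv}
Under the assumptions of Theorem~\ref{thm:coercive}, the operator $G$ is well defined, and
\[
\Lambda:=\sup_{0\ne v\in U_h}\frac{\|v-Gv\|_k}{\|v\|_k}\lesssim(1+\kappa\eps)\,C_{\rm loc}\,\rho\lesssim\kappa^{\frac32}(kh)^{-1}\rho .
\]
After $j$ steps, the error of the preconditioned Richardson iteration is at most $\Lambda^j$ times the initial error in the norm $\|\cdot\|_k$. The same holds for the preconditioned residual of GMRES in the inner product $(\cdot,\cdot)_k$.
\end{theorem}

\begin{proof}
Let $f_i=v|_{\omega_i^*}-\pi_iv\in\mathcal H_i$ and $z=\sum_i\chi_i\circ(f_i-\Pi_if_i)$. By \eqref{eq:discarded} and Lemma~\ref{lem:local}, $\|z\|_k\le\sqrt\xi\,\rho\,C_{\rm loc}\|v\|_k$. Since $I-\pi_S$ vanishes on $S$, \eqref{eq:error} gives $(I-G)v=(I-\pi_S)z$. The bound on $\Lambda$ follows from Theorem~\ref{thm:coercive}(ii). The Richardson error is multiplied by $I-G$ in each step, and $(1-x)^j$ is an admissible residual polynomial for GMRES.
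\end{proof}

The local eigenvalues depend on $\chi_i$, so a steep partition of unity could enlarge the coarse space. The next lemma bounds this effect. Let $\hat\lambda_{i,1}\ge\hat\lambda_{i,2}\ge\cdots$ be the eigenvalues of $(\cdot,\cdot)_{k,\omega_i}$ relative to $(\cdot,\cdot)_{k,\omega_i^*}$ on $\mathcal H_i$. They do not involve the partition of unity, and their fast decay is the purpose of oversampling \cite{BL,MAS}.

\begin{lemma}\label{lem:cost}
We have $\lambda_{i,j}\lesssim\mu^2\hat\lambda_{i,j}$. Hence $\dim S_i\le\#\{j:\hat\lambda_{i,j}^{1/2}>c\rho/\mu\}$ for a constant $c\sim1$.
\end{lemma}

\begin{proof}
Combine \eqref{eq:mu} with the min-max principle.
\end{proof}

We end this section with the usual high-frequency scaling.

\begin{corollary}\label{cor:hf}
Fix $a,b,\gamma>0$. Suppose that $k\le\kappa\le k^a$, $h\sim k^{-1-\gamma}$, $k^{-1}\le\delta\le1$ and $k^{-b}\le\rho\le1$. Let
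\begin{equation}\label{eq:tstar}
t=2C_*\sqrt\kappa/\ell .
\end{equation}
Then, for all sufficiently large $k$ and for subdomains of any size, $\mathbf B_0$ has a positive definite Hermitian part, and
\[
\mu\lesssim1+\frac{\sqrt\kappa}{k\delta},\qquad\operatorname{cond}_2(\mathbf B_0)\lesssim\mu^2\kappa,\qquad\Lambda\lesssim\sqrt\kappa\,C_{\rm loc}\,\rho\lesssim\kappa^{\frac32}k^\gamma\rho .
\]
If in addition $\kappa\sim k$ and $\delta\ge k^{-1/2}$, then $t\lesssim kh$, $\mu\lesssim1$ and $\operatorname{cond}_2(\mathbf B_0)\lesssim k$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:H2} holds because $k\delta\ge1$, and $\eps\sim\kappa^{-1/2}$. Condition \eqref{eq:H1} holds for large $k$, because $\ell\gtrsim k^\gamma$ and the logarithm is $O(\log k)$. The bounds follow from \eqref{eq:params} and Theorems~\ref{thm:coercive} and~\ref{thm:conv}, using $k\delta\le\kappa$.
\end{proof}

\section{Sharpness of the steepness condition}\label{sec:sharp}
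In this section $A=I$ and $V=\beta=1$. We choose the unit of length so that $[-6,6]^d\subset\Omega$, and we assume that
\[
\operatorname{diam}\omega_i\le H\le1,\qquad\operatorname{diam}\omega_i^*\le1 .
\]
The partition of unity is now arbitrary, and it need not be nonnegative. We measure its steepness by
\[
C_\chi=\max\big\{1,\ H\max_i\|\nabla\chi_i\|_{L^\infty(\Omega)}\big\}.
\]

\begin{theorem}\label{thm:lower}
There are $c_0\sim1$ and $h_0(k)>0$, which depend on the decomposition only through $\xi$, with the following property. If
\[
C_\chi\le c_0\sqrt k,\qquad\rho\le c_0/\sqrt k,\qquad h\le h_0(k),
\]
then there are $s_\pm\in S$ with $\B(s_-,s_-)<0<\B(s_+,s_+)$, and there is a nonzero $s_0\in S$ with $\B(s_0,s_0)=0$.
\end{theorem}

\begin{proof}
We multiply a beam by an envelope that traces a triangle in the complex plane. The signed area of this triangle does not depend on the partition of unity, and it decides the sign of the form. Write $x=(x_1,x')$ for points of $\mathbb R^d$.

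\emph{Step 1: the beam.} Fix a real $g\in C_c^\infty(\mathbb R^{d-1})$, supported in the unit ball, with $\int g^2=1$. With $\hat g$ its Fourier transform, the function
\[
W(x)=(2\pi)^{1-d}\int_{|\eta|<k}\hat g(\eta)\exp\Big(\ii x_1\sqrt{k^2-|\eta|^2}+\ii x'\cdot\eta\Big)\,d\eta
\]
solves $\Delta W+k^2W=0$. Write $W=\exp(\ii kx_1)q$. Since $0\le k-\sqrt{k^2-|\eta|^2}\le|\eta|^2/k$ and $\hat g$ decays rapidly, we have $q=g(x')+O(k^{-1})$ and $\nabla q=O(1)$ on $\Omega$. Thus
\begin{equation}\label{eq:beam}
|W|\lesssim1,\qquad|\nabla W|\lesssim k,\qquad\Im(\overline W\nabla W)=k\,g(x')^2\,\mathbf e_1+O(1).
\end{equation}

\emph{Step 2: the envelope.} Let $\zeta:\mathbb R\to\mathbb C$ be the continuous function that equals $0$ outside $(-4,3)$, equals $\ii$ on $[-3,-1]$, equals $1$ on $[0,2]$, and is affine on the three remaining intervals. Pick points $z_i\in\omega_i$ and put
\[
\Phi(x)=\zeta(x_1)\min\{1,(3-|x'|)_+\},\qquad\alpha_i=\Phi(z_i),\qquad\alpha=\sum_i\alpha_i\chi_i\in U_h .
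\]
If $\alpha_i\ne0$, then $\overline{\omega_i^*}\subset[-5,5]^d$, so $\alpha$ is supported in this cube. Since $\nabla\alpha(x)=\sum_i(\alpha_i-\Phi(x))\nabla\chi_i(x)$ and $\Phi$ is Lipschitz, we have $|\nabla\alpha|\lesssim C_\chi$. It follows that $|\alpha|\lesssim C_\chi$ as well.

Let $|x'|\le1$. Then $\alpha(x)$ is a real affine combination of values $\zeta(y)$ with $|y-x_1|\le1$. Hence $\alpha$ is purely imaginary for $x_1\le-2$, it is real for $x_1\ge1$, and $\Re\alpha+\Im\alpha=1$ for $-2\le x_1\le1$. On the two outer pieces, $\Im(\bar\alpha\,\partial_1\alpha)=0$. On the middle piece, $\Im(\bar\alpha\,\partial_1\alpha)=-\partial_1\Re\alpha$, and $\Re\alpha$ goes from $0$ to $1$. Therefore
\begin{equation}\label{eq:area}
\int\Im(\bar\alpha\,\partial_1\alpha)\,dx_1=-1\qquad\text{for }|x'|\le1 .
\end{equation}

\emph{Step 3: the value of the form.} For $w\in H^1(\Omega)$, multiplying the equation for $W$ by $\alpha\bar w$ and integrating by parts gives
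\begin{equation}\label{eq:comm}
\B(\alpha W,w)=\int_\Omega\nabla\alpha\cdot(W\nabla\bar w-\bar w\nabla W),\qquad\text{so that}\quad|\B(\alpha W,w)|\lesssim C_\chi\|w\|_k .
\end{equation}
The form $\B$ is Hermitian on functions that vanish on $\partial\Omega$. Taking $w=\alpha W$ and using \eqref{eq:beam} and \eqref{eq:area}, we obtain
\begin{equation}\label{eq:value}
\B(\alpha W,\alpha W)=\int_\Omega|\nabla\alpha|^2|W|^2+2\int_\Omega\Im(\bar\alpha\nabla\alpha)\cdot\Im(\overline W\nabla W)=-2k+O(C_\chi^2).
\end{equation}

\emph{Step 4: passage to $S$.} Define $W_h\in U_h$ by $\B(W_h,z)=\B(W,z)$ for all $z\in U_h$. The continuous impedance problem is uniquely solvable and satisfies a G\r{a}rding inequality. Hence, for fixed $k$, $W_h$ exists for small $h$, and $W_h\to W$ in $H^1(\Omega)$ as $h\to0$ \cite{Schatz,SW}. If $\alpha_i\ne0$, then $W_h|_{\omega_i^*}\in\mathcal H_i$, because $\overline{\omega_i^*}$ does not meet $\partial\Omega$. Set
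\[
s_-=\sum_{\alpha_i\ne0}\alpha_i\,\chi_i\circ\Pi_i\big(W_h|_{\omega_i^*}\big)\in S,
\]
and split
\[
w:=s_--\alpha W=\big[s_--I_h(\alpha W_h)\big]+\big[I_h(\alpha W_h)-\alpha W_h\big]+\alpha(W_h-W).
\]
By \eqref{eq:discarded}, the first term has $\|\cdot\|_k$-norm $\lesssim\rho\|W_h\|_k\lesssim\rho k$. The second term is unchanged on an element if constants are subtracted from $\alpha$ and $W_h$, so scaling bounds its norm by a multiple of $hC_\chi\|\nabla W_h\|_0$. The third has norm $\lesssim C_\chi\|W_h-W\|_k$. Thus $\|w\|_k\lesssim c_0\sqrt k$ for $h\le h_0(k)$. Since $w$ vanishes on $\partial\Omega$, \eqref{eq:comm} and \eqref{eq:value} give
\[
\B(s_-,s_-)=\B(\alpha W,\alpha W)+2\Re\B(\alpha W,w)+\B(w,w)=-2k+O(c_0^2k).
\]
This is negative for small $c_0$. Replacing each $\alpha_i$ by $\bar\alpha_i$ reverses the sign in \eqref{eq:area} and produces $s_+$. The functions $s_\pm$ are linearly independent, and $\B(s,s)$ is real on the segment joining them. The intermediate value theorem gives $s_0$.
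\end{proof}

Combining the two bounds identifies the threshold.

\begin{corollary}\label{cor:sharp}
In the setting of this section, let $\Omega$ be star-shaped with respect to a ball. Let Assumption~\ref{ass:theta} hold with $\delta\sim H$ and $k\delta\ge1$, and let $\rho\le c_0/\sqrt k$. If $h$ is sufficiently small, depending on $k$ and $\rho$, then
\[
\inf\big\{C_\chi:\ \B(s,s)\ne0\ \text{ for all }s\in S\setminus\{0\}\big\}\sim\sqrt k ,
\]
where the infimum is over all partitions of unity subordinate to $\{\omega_i\}$. This order is attained by an interleaved partition of unity with nodal values in $[0,1]$, for which $\Re\B(s,s)\gtrsim k^{-1}\|s\|_k^2$ on $S$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take $\kappa\sim k$ and $t$ as in \eqref{eq:tstar}. Since $\ell\ge(kh)^{-1}$, both \eqref{eq:H1} and $t\le1$ hold for small $h$. Theorem~\ref{thm:coercive} applies, and $\|\nabla\chi_i\|_{L^\infty}\lesssim\delta^{-1}+t/h\lesssim\sqrt k/H$.
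\end{proof}

\section{Conclusions}\label{sec:concl}
Whether the MS-GFEM coarse matrix is indefinite depends on how the local solutions are glued together. Under conditions \eqref{eq:H1} and \eqref{eq:H2}, an interleaved partition of unity makes the standard Helmholtz form coercive on the coarse space. This gives a convergence theory for the two-level RAS method with no upper bound on the subdomain size. In the constant-coefficient setting of Corollary~\ref{cor:sharp}, the steepness required is exactly of order $\sqrt k/H$.

Two questions remain. First, Theorem~\ref{thm:lower} rules out sign-definiteness for slowly varying partitions of unity, but it does not rule out inf-sup stability. Our results therefore do not explain the good performance observed in \cite{MASZ} with standard partitions of unity on large subdomains. Second, the results are purely theoretical, and the constant $C_*$ has not been estimated. Since only the diagonal weights of the method change, the amplitude needed in practice, and the benefit for iterative coarse solvers, can be tested in existing codes.

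\end{document}
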